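# On Langevin recursions with merely convex losses and stationary data streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare a stochastic gradient Langevin recursion of step size $\lambda$ with the exact gradient recursion driven by the same Gaussian noise, uniformly in time and in $L^p$, $p\ge2$. The losses are convex with Lipschitz gradients, and their mean defines the log-concave target. No strong convexity is assumed, not even on average.

For a bounded stationary stream, the distance tends to zero with $\lambda$ for all such losses of finite windows of data if and only if the stream obeys a strong law whose last deviation times are in $L^p$.

For bounded streams with L-mixing coefficients at most $g(n)\downarrow0$, and losses bounded below by $-K(1+|\theta|^r)$, $0\le r\le1$, there is a dichotomy. If $\sum n^{p/(2-r)-1}g(n)^p<\infty$, the worst-case distance has order $\sqrt\lambda\sum_{n\le1/\lambda}g(n)/\sqrt n$, which is $\sqrt\lambda$ when $r>0$. Otherwise it can be infinite for every step size $\lambda\le1$. The bound $C\sqrt\lambda$ also holds for unbounded streams that are L-mixing of some order $q>2p$.

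## 1 Introduction

The task is to sample from
$$\pi(d\theta)\propto e^{-U(\theta)}d\theta,\qquad U(\theta)=E\ell(\theta,X_0),\qquad \theta\in\mathbb R^d,$$
when the gradient of the loss $\ell$ can only be evaluated along a stationary stream $X_t$. Barkhagen, Chau, Moulines, Rásonyi, Sabanis and Zhang [2] show that the resulting Langevin recursion stays within $C\sqrt\lambda|\ln\lambda|^{3/2}$ of its averaged version, in $L^2$ and for all time. Their proof needs one modulus of strong convexity for all data values. They remark that a data-dependent modulus with positive mean should suffice.

We ask what happens if the modulus is dropped altogether, and what the stream must then supply. It turns out that the injected Gaussian noise replaces strong convexity completely. The price is a condition on long atypical stretches of data. We determine this condition exactly for bounded streams.

## 2 Main results

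Let $X_t$, $t\in\mathbb Z$, be a strictly stationary process with values in a closed convex subset $\mathbb X$ of a Euclidean space. Let $\xi_t$, $t\ge1$, be i.i.d. standard Gaussian vectors in $\mathbb R^d$. The initial value $\theta_0$, the data and the noise are independent. With $H=\nabla_\theta\ell$ and $h=\nabla U$, we consider
$$\theta_{t+1}=\theta_t-\lambda H(\theta_t,X_{t+1})+\sqrt{2\lambda}\,\xi_{t+1},\tag{1}$$
$$\bar\theta_{t+1}=\bar\theta_t-\lambda h(\bar\theta_t)+\sqrt{2\lambda}\,\xi_{t+1},\qquad\bar\theta_0=\theta_0.\tag{2}$$
Fix $p\ge2$. The object of study is
$$\mathcal E_p(\lambda):=\sup_{t\ge0}\|\theta_t-\bar\theta_t\|_p .$$

**Assumption 2.1.** *Each $\ell(\cdot,x)$ is convex and differentiable, and is normalized by $\ell(0,x)=0$. For some $L>0$,*
$$|H(\theta,x)-H(\theta',x)|\le L|\theta-\theta'|,\qquad |H(\theta,x)-H(\theta,x')|\le L(1+|\theta|)|x-x'|.$$
*Moreover, $E|X_0|<\infty$, $\int e^{-U}<\infty$, and $Ee^{b|\theta_0|}<\infty$ for some $b>0$.*

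**Assumption 2.2.** *The set $\mathbb X$ is compact. There are $r\in[0,1]$ and $K>0$ such that $\ell(\theta,x)\ge-K(1+|\theta|^r)$ for all $\theta,x$. We put $\nu:=1/(2-r)$.*

For compact $\mathbb X$, the case $r=1$ is automatic by convexity. The case $r=0$ covers unregularized least squares, logistic and Huber regression with bounded data.

**Assumption 2.3.** *$X_t$ is a fixed measurable function of $(\varepsilon_t,\varepsilon_{t-1},\dots)$, where the $\varepsilon_i$, $i\in\mathbb Z$, are i.i.d.*

Under Assumption 2.3, set $\mathcal G_{s,n}=\sigma(\varepsilon_{s-n+1},\dots,\varepsilon_s)$ and
$$\gamma_q(n):=\|X_0-E[X_0|\mathcal G_{0,n}]\|_q,\qquad n\ge1.$$
L-mixing of order $q$, in the sense of [6], means that $X_0\in L^q$ and $\sum\gamma_q(n)<\infty$.

**Example 2.4.** Let $d=1$, $\theta_0=0$ and $H(\theta,x)=\theta-\max(-1,\min(\theta,1))+x$, and let the $X_t$ be i.i.d. fair signs. Suppose the Gaussian terms are deleted from (1) and (2). Then $\bar\theta$ stays at $0$, while $\theta$ is a simple random walk of step $\lambda$ until it leaves $[-1,1]$. At time $\lfloor\lambda^{-2}/16\rfloor$ their distance is of order one. With the Gaussian terms, Theorem 2.6 below gives $\mathcal E_p(\lambda)=O(\sqrt\lambda)$.

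Write $X_t^{(k)}=(X_{t-k+1},\dots,X_t)$, and let $\sup\emptyset=0$. Following Lai's terminology [10], we say that $X$ obeys the *$p$-quick strong law* if
$$\sup\Big\{n\ge1:\Big|\frac1n\sum_{j=0}^{n-1}f(X^{(k)}_{-j})-Ef(X^{(k)}_0)\Big|>\epsilon\Big\}\in L^p$$
for all $k\ge1$, all $\epsilon>0$ and all Lipschitz $f:\mathbb X^k\to\mathbb R$.

**Theorem 2.5.** *Let $\mathbb X$ be compact. By a model we mean a choice of $k$, $d$, $\ell$ and $\theta_0$ that satisfies Assumption 2.1 for the stream $X^{(k)}$. The following are equivalent.*

*(a) $X$ obeys the $p$-quick strong law.*

*(b) In every model, $\mathcal E_p(\lambda)\to0$ as $\lambda\to0$.*

*(c) In every model, $\sup_t\|\theta_t\|_p<\infty$ for at least one $\lambda\in(0,1]$.*

**Theorem 2.6.** *Let $r\in[0,1]$, and let $g(n)>0$ be nonincreasing with limit $0$. Put $\Sigma(y)=\sum_{n\le y}g(n)/\sqrt n$. Consider the condition*
$$\sum_{n\ge1}n^{\nu p-1}g(n)^p<\infty,\tag{3}$$
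*and the class of losses and streams satisfying Assumptions 2.1–2.3 with this $r$ and with $\gamma_p\le g$.*

*(i) If (3) holds, every member of the class satisfies $\mathcal E_p(\lambda)\le C\sqrt\lambda\,\Sigma(1/\lambda)$ for small $\lambda$.*

*(ii) If (3) holds, some member satisfies $\mathcal E_p(\lambda)\ge c\sqrt\lambda\,\Sigma(1/\lambda)$ for small $\lambda$, with $c>0$.*

*(iii) If (3) fails, there is a member with $d=1$, binary data and strongly convex $U$ for which $\|\theta_t\|_p\to\infty$ as $t\to\infty$ and $\mathcal E_p(\lambda)=\infty$, for every $\lambda\in(0,1]$.*

By monotonicity, (3) implies $g(n)=o(n^{-\nu})$. Hence $\Sigma$ is bounded if $r>0$, and $\Sigma(y)=o(\ln y)$ if $r=0$. In particular, no polynomial rate slower than $\sqrt\lambda$ occurs as a worst case. For $g(n)=n^{-\alpha}$, the error is $O(\sqrt\lambda)$ when $\alpha>1/(2-r)$, and it can be infinite otherwise. Thus losses bounded below need $\alpha>1/2$. General convex losses need $\alpha>1$, which is the L-mixing boundary.

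**Theorem 2.7.** *Let Assumptions 2.1 and 2.3 hold, with $\mathbb X$ possibly unbounded. Suppose that $X_0\in L^q$ and $\sum\gamma_q(n)/\sqrt n<\infty$ for some $q>2p$. Then $\mathcal E_p(\lambda)\le C\sqrt\lambda$ for small $\lambda$.*

Let $W_p$ denote the Wasserstein distance of order $p$.

**Corollary 2.8.** *Under Assumption 2.1 there are $c,C>0$ such that, for small $\lambda$ and all $t$,*
$$W_p(\mathrm{Law}(\theta_t),\pi)\le\mathcal E_p(\lambda)+C\sqrt\lambda+Ce^{-c\lambda t}.$$

In Theorem 2.6 (iii) the left-hand side tends to infinity. So (3) is also the exact threshold for sampling in $W_p$.

**Remark 2.9.** The published version [3] of [2] bounds $\mathcal E_2(\lambda)$ by $C_\kappa\lambda^{1/2-\kappa}$, $\kappa>0$, for uniformly strongly convex losses and streams that are conditionally L-mixing of all orders. It allows strong convexity in the mean only for i.i.d. data. Theorem 2.7 removes both the strong convexity and the loss in the exponent. It does ask for more moments of the data than [2], and for an exponential moment of $\theta_0$.

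In [5] convexity is not needed, but dissipativity is uniform in the data and only laws are compared. Data-dependent drift or convexity conditions appear in [11] and [8], which prove ergodicity and almost sure stability. The stability of LMS with $\phi$-mixing regressors is characterized in [7]. For independent gradient errors and strongly convex targets, [14] obtains a $W_2$ bias of order $\lambda$. We do not claim that the rate in Corollary 2.8 is optimal.

**Remark 2.10.** Several ideas in the proofs are borrowed. Restarting a recursion on blocks of length about $1/\lambda$ comes from [2]. Contraction of synchronously coupled diffusions through averaged curvature is studied in [1, 13]. Lemma 4.3 uses a weighted distance in the manner of [9]. The backward stopping argument is familiar from queueing theory [12]. Lemmas 3.1 and 3.2 are variants of results in [15] and [4], and we include their proofs.

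## 3 L-mixing estimates

Assumption 2.3 is in force in this section, and $g$ is positive and nonincreasing. If $Y$ is $\mathcal G$-measurable, then $\|W-E[W|\mathcal G]\|_q\le2\|W-Y\|_q$. Hence, when $\gamma_q\le g$, every Lipschitz $f$ on $\mathbb X^k$ satisfies
$$\|f(X_s^{(k)})-E[f(X_s^{(k)})|\mathcal G_{s,j}]\|_q\le2k\,\mathrm{Lip}(f)\,g(j-k+1),\qquad j\ge k.\tag{4}$$

**Lemma 3.1.** *Let $q\ge2$. Let $W_1,\dots,W_m$ be centred random vectors with $\|W_s\|_q\le Kg(1)$ and $\|W_s-E[W_s|\mathcal G_{s,j}]\|_q\le Kg(j)$ for all $j\ge1$. Then*
$$\Big\|\sum_{s=1}^mW_s\Big\|_q\le C_qK\sqrt m\,\Sigma(m).$$

*Proof.* Suppose first that each $W_s$ is $\mathcal G_{s,j}$-measurable for some $j\le m$, with norm at most $a$. Split the sum into residue classes modulo $j$. Each class consists of independent terms, so the Marcinkiewicz–Zygmund inequality bounds the norm of the sum by $C_q\sqrt{jm}\,a$.

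In general, let $2^I\le m<2^{I+1}$ and $W_s^i=E[W_s|\mathcal G_{s,2^i}]$. Write
$$W_s=W_s^0+\sum_{i=1}^I(W_s^i-W_s^{i-1})+(W_s-W_s^I).$$
Apply the first case to all terms but the last, and the triangle inequality to the last. The resulting bound is $C_qK\sqrt m\sum_{i\le I}2^{i/2}g(2^i)$, which is at most $C_q'K\sqrt m\,\Sigma(m)$. □

**Lemma 3.2.** *Let $\mathbb X$ be compact, let $\gamma_p\le g$, and assume (3). Let $F\ge0$ be Lipschitz on $\mathbb X^k$, put $F_s=F(X_s^{(k)})$, and let $\epsilon>0$ satisfy $\epsilon\ge16EF_0$. Then*
$$N:=\sup\Big\{n\ge1:\sum_{j=0}^{n-1}F_{-j}>\epsilon n\Big\}$$
*satisfies $EN^{\nu p}<\infty$.*

*Proof.* Let $A_n=\{\sum_{j<n}F_{-j}>\epsilon n/2\}$. Since $F\ge0$, we have $N^{\nu p}\le\sum n^{\nu p}1_{A_n}$, where the sum runs over powers of two.

Fix a large power of two $M$. For $n=Ml$ with $l\ge2k$, put $F'_s=E[F_s|\mathcal G_{s,l}]$. By (4) and Markov's inequality,
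$$P\Big(\sum_{j<n}|F_{-j}-F'_{-j}|>\epsilon n/4\Big)\le Cg(l/2)^p.$$

Outside this event, $A_n$ forces the mean of the $F'_{-j}$ to exceed $\epsilon/4$. Cut the window into $M$ pieces of length $l$, and let $B>0$ be an upper bound for $F$. At least $\epsilon M/(8B)$ pieces then have mean above $\epsilon/8$. At least half of these have indices of the same parity, and pieces of the same parity are independent.

We have $EF_0\le\epsilon/16$ and $g(j)\le Cj^{-1/2}$. So Lemma 3.1 and (4) show that a given piece has mean above $\epsilon/8$ with probability at most $Cl^{-1/3}$. Therefore
$$P(A_n)\le C_M\big(g(l/2)^p+l^{-\epsilon M/(48B)}\big).$$
Choose $M$ with $\epsilon M/(48B)>\nu p$. The sum over powers of two then converges by (3). □

## 4 Contraction properties of the recursions

Assumption 2.1 holds throughout this section, and $\lambda\le\min(1,1/L)$. Constants do not depend on $\lambda$, on time, or on the realized data. Put
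$$\psi(y,v,x)=\langle v,H(y+v,x)-H(y,x)\rangle.$$
Gradients of smooth convex functions are cocoercive, that is, $|H(y+v,x)-H(y,x)|^2\le L\psi(y,v,x)$. Hence
$$|v-\lambda[H(y+v,x)-H(y,x)]|^2\le|v|^2-\lambda\psi(y,v,x).\tag{5}$$
In particular, every step of (1) or (2) is a nonexpansive map.

A convex $U$ with $\int e^{-U}<\infty$ grows at least linearly. We may therefore fix $R\ge1$ such that
$$\langle y,h(y)\rangle\ge d+2\qquad\text{for }|y|=R.$$
Let $B(R)$ be the centred ball of radius $R$, and let $u$ be a unit vector. The increment of $\langle u,h\rangle$ along any chord of $B(R)$ in direction $u$ is nonnegative. It is positive for the diameter, and hence for nearby chords. Thus $\bar A=\int_{B(R)}\nabla^2U$ is positive definite. We also define the positive semidefinite matrices
$$A(x)=\int_{B(R)}\nabla_\theta H(z,x)\,dz.$$

The *discrepancy* of a word $(x_1,\dots,x_k)\in\mathbb X^k$ is
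$$\Delta(x_1,\dots,x_k)=\sup_{|z|\le R}\Big|\frac1k\sum_iH(z,x_i)-h(z)\Big|+\Big|\frac1k\sum_i|x_i|-E|X_0|\Big|.$$
This is a Lipschitz function of the word. By the divergence theorem, $\frac1k\sum_iA(x_i)$ is within $C\Delta$ of $\bar A$. So we can fix $a>0$ and $0<\eta\le1/(2R)$ such that
$$\Delta\le\eta\quad\Longrightarrow\quad\frac1k\sum_iA(x_i)\succeq aI.\tag{6}$$

A *block* is a word of even length $T$ with $S:=\lambda T\in[S_0,2S_0]$, where $S_0$ is chosen in Lemma 4.1. Its discrepancy is defined as the sum of the discrepancies of its two halves. The block is *good* if this sum is at most $\eta$.

In the next four lemmas the data are deterministic. For a block $(x_1,\dots,x_T)$, let $y_0=y,y_1,\dots,y_T=\Psi(y)$ be the iterates of (1). Put $w_i=\sqrt{2\lambda}\sum_{j\le i}\xi_j$ and $w^*=\max_{i\le T}|w_i|$.

**Lemma 4.1.** *There are $S_0\in(0,1/2]$ and $\beta_0>0$ with the following property. For $0<\beta\le\beta_0$ and $V(y)=e^{\beta|y|}$, there are $\rho<1$ and $C_0$ such that:*

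- *$EV(\Psi(y))\le C_0e^{C_0\Delta}V(y)$ for every block of discrepancy $\Delta$;*
- *$EV(\Psi(y))\le\rho V(y)+C_0$ for every good block.*

*Proof.* We have $\lambda\sum_i|H(0,x_i)|\le CS(1+\Delta)$. For $|y|\le R$, Gronwall's lemma gives
$$\max_i|y_i-y|\le C\big(S(1+\Delta)+w^*\big),\tag{7}$$
with $C$ independent of $S\le1$. Since $|\Psi(y)|\le|y|+|\Psi(0)|$ for all $y$, the first claim follows.

Now let the block be good and let $|y|=R$. By (7),
$$\Psi(y)=y-Sh(y)+w_T+\zeta,\qquad|\zeta|\le S\eta+CS(S+w^*).$$
Also $\|y-Sh(y)+w_T\|_2^2\le R^2-4S+CS^2$ and $\|w^*\|_2\le C\sqrt S$. For small $S_0$ we obtain
$$\|\Psi(y)\|_2\le R-2S/R+S\eta+CS^{3/2}\le R-S_0/R.$$
By (7), the variable $|\Psi(y)|-R$ has uniformly bounded exponential moments. Hence, for $\beta\le\beta_0$ small,
$$Ee^{\beta(|\Psi(y)|-R)}\le1-\beta S_0/R+C\beta^2=:\rho<1.$$
For $|y|\ge R$, nonexpansiveness gives $|\Psi(y)|\le|y|-R+|\Psi(Ry/|y|)|$, so $EV(\Psi(y))\le\rho V(y)$. For $|y|<R$, use the first claim. □

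The next lemma is where the noise replaces strong convexity.

**Lemma 4.2.** *For each $R_1$ there is $c_1>0$ such that, for every good block, $|y|\le R_1$ and $|v|\le1$,*
$$E|\Psi(y+v)-\Psi(y)|^p\le(1-c_1)|v|^p.$$

*Proof.* By nonexpansiveness it suffices to treat $p=2$ and $v\ne0$. Let $y_i+v_i$ be the iterates started from $y+v$, and put $\kappa=|v|^2-|v_T|^2$. By (5),
$$\lambda\sum_{i<T}\psi(y_i,v_i,x_{i+1})\le\kappa\le|v|^2.$$
Cocoercivity and the Cauchy–Schwarz inequality then give $|v_i-v|\le\sqrt{LS\kappa}$. Since $|\psi(y,v,x)-\psi(y,v',x)|\le L(|v|+|v'|)|v-v'|$, it follows that
$$\Xi:=\frac\lambda{|v|^2}\sum_{i<T}\psi(y_i,v,x_{i+1})\le C\frac{\sqrt\kappa}{|v|}.$$
Thus $E\kappa\ge c(E\Xi)^2|v|^2$, and it remains to bound $E\Xi$ from below. Note that $\Xi$ is a function of the path $(y_i)$, with values in $[0,L]$.

Let $P$ be the law of this path. Let $Q$ be the law of the Gaussian path
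$$y_i^0=y-\lambda\sum_{j\le i}H(0,x_j)+w_i.$$
Their relative entropy is
$$\mathrm{KL}(Q|P)=\frac\lambda4\sum_{i<T}E|H(y_i^0,x_{i+1})-H(0,x_{i+1})|^2\le C.$$

For $T/2\le i<T$, the density of $y_i^0$ is at least $c>0$ on $B(R+1)$. Moreover $\psi\ge0$, and
$$\int_{B(R+1)}\psi(z,v,x)\,dz=\int_0^1\!\!\int_{B(R+1)}\langle v,\nabla_\theta H(z+sv,x)v\rangle\,dz\,ds\ge\langle v,A(x)v\rangle.$$
Applying (6) to the second half of the block gives $E_Q\Xi\ge c'>0$.

By the Donsker–Varadhan inequality, $\ln E_Pe^{M\Xi}\ge Mc'-C\ge\ln2$ for a large constant $M$. Convexity gives $e^{M\Xi}\le1+e^{ML}\Xi/L$. Hence $E_P\Xi\ge Le^{-ML}$. □

**Lemma 4.3.** *Let $0<\beta\le\beta_0$. Let $\Psi^n$ be the map defined by $n$ consecutive blocks with discrepancies $\Delta_1,\dots,\Delta_n$. Then, for all $y,y'$,*
$$E|\Psi^n(y)-\Psi^n(y')|^p\le C\exp\Big(-cn+C\sum_{i=1}^n\Delta_i+\beta\max(|y|,|y'|)\Big)|y-y'|^p.$$

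*Proof.* Choose $R_1$ with $(1-\rho)e^{\beta R_1}\ge2C_0$, and take $c_1$ from Lemma 4.2. Put $\alpha=c_1/(2C_0)$ and $W=1+\alpha V$. For $|v|\le1$ and a good block, nonexpansiveness and the two previous lemmas give
$$E\big[|\Psi(y+v)-\Psi(y)|^pW(\Psi(y))\big]\le|v|^p\big[1-c_11_{\{|y|\le R_1\}}+\alpha\rho V(y)+\alpha C_0\big].$$
For $|y|\le R_1$ the bracket is at most $1-c_1/2+\alpha\rho V(y)$. Otherwise it is at most $1+\alpha\frac{1+\rho}2V(y)$. In both cases it is at most $\rho'W(y)$, for a constant $\rho'<1$.

For a block that is not good, the left-hand side is at most $Ce^{C_0\Delta}W(y)|v|^p$. Since $\Delta>\eta$, this is at most $\rho'e^{C'\Delta}W(y)|v|^p$.

The distance between the two trajectories never exceeds $1$, so we can iterate. This proves the lemma for $|y-y'|\le1$. In general, cut the segment $[y,y']$ into pieces of length at most $1$ and use Minkowski's inequality. □

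The same proofs apply to (2), with every block counted as having discrepancy zero. Let $\beta_1=\min(\beta_0,b)$ and $M_s=\max_{s\le i\le s+T}|\bar\theta_i|$. Lemma 4.1, (7) and nonexpansiveness give
$$\sup_sEe^{\beta_1M_s}\le C.\tag{8}$$

**Lemma 4.4.** *Under Assumption 2.2, for arbitrary deterministic data,*
$$\|\theta_{s+m}\|_p\le C\big(1+\|\theta_s\|_p+(\lambda m)^\nu\big).$$

*Proof.* Let $y^+=y-\lambda H(y,x)$. Convexity gives $\langle y,H(y,x)\rangle\ge\ell(y,x)$, and smoothness gives $\ell(y^+,x)\le\ell(y,x)-\frac\lambda2|H(y,x)|^2$. Together with $|y^+|\le|y|+C\lambda$, these imply
$$|y^+|^2\le|y|^2-2\lambda\ell(y^+,x)\le|y|^2+C\lambda(1+|y|^r).$$
Put $f(y)=(1+|y|^2)^{p/2}$ and $\omega=(2-r)/p\in(0,1]$. Taylor's formula gives
$$Ef(y^++\sqrt{2\lambda}\,\xi_1)\le f(y)+C\lambda f(y)^{1-\omega}.$$
By Jensen's inequality, $m_i=Ef(\theta_i)$ satisfies $m_{i+1}\le m_i+C\lambda m_i^{1-\omega}$. By concavity, $m_{i+1}^\omega\le m_i^\omega+C\lambda$. Summing proves the claim. □

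We now return to random data. Fix $t=t_0+nT$ with $0\le t_0<T$, and put $t_k=t_0+kT$ for $k\in\mathbb Z$. Let $\Delta_k$ be the discrepancy of the block $(X_s)_{t_{k-1}<s\le t_k}$. For $\delta>0$ define
$$\tau=\sup\{m\ge1:\Delta_{n-m+1}+\dots+\Delta_n>\delta m\}.$$
The law of $\tau$ does not depend on $t$. With $G=H-h$, define also
$$\Gamma_s=\max_{m\le T}E^{1/p}\Big[\Big|\lambda\sum_{i=s}^{s+m-1}G(\bar\theta_i,X_{i+1})\Big|^p\,\Big|\,\bar\theta\Big].$$

**Proposition 4.5.** *There is $\delta>0$, independent of $\lambda$ and $T$, such that*
$$\mathcal E_p(\lambda)\le C\sup_s\|\Gamma_s\|_{2p}+C\|\tau\|_p.$$
*Under Assumption 2.2, $\|\tau\|_p$ may be replaced by $\|\tau^\nu\|_p$.*

*Proof.* For $0\le k\le n$, let $s_k=\max(t_{k-1},0)$. Run (1) from the point $\bar\theta_{s_k}$ at time $s_k$, and call its value at time $t_k$ $Y_k$. Put $e_k=Y_k-\bar\theta_{t_k}$. Let $\Psi_{k,j}$ be the map of (1) from time $t_k$ to time $t_j$. Then, for $0\le j\le n$,
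$$\theta_{t_j}-\bar\theta_{t_j}=\sum_{k=0}^j\big[\Psi_{k,j}(Y_k)-\Psi_{k,j}(\bar\theta_{t_k})\big].\tag{9}$$

We need two bounds on $e_k$. Nonexpansiveness gives $|e_k|\le\lambda\sum_{s_k\le i<t_k}|G(\bar\theta_i,X_{i+1})|$, and so
$$|e_k|+|\bar\theta_{t_k}|\le C_1(1+M_{s_k}+\Delta_k).\tag{10}$$
Gronwall's lemma, applied to conditional $L^p$ norms given $\bar\theta$, gives
$$E^{1/p}\big[|e_k|^p\,\big|\,\bar\theta\big]\le C\Gamma_{s_k}.\tag{11}$$

Write $\|\cdot\|_{p,X}$ for the conditional $L^p$ norm given the whole stream. Put
$$\bar e_k=\big\|e_k\exp\big(\beta_1M_{s_k}/(2p)\big)\big\|_{p,X}.$$
By (8) and (10), $\bar e_k\le C(1+\Delta_k)$. By (8), (11) and the Cauchy–Schwarz inequality, $\|\bar e_k\|_p\le C\|\Gamma_{s_k}\|_{2p}$.

Choose $\beta\le\beta_0$ with $C_1\beta\le\beta_1/2$. Given the stream, the noise after time $t_k$ is independent of $(Y_k,\bar\theta_{t_k})$. Lemma 4.3, (9) and (10) therefore yield
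$$\|\theta_{t_j}-\bar\theta_{t_j}\|_{p,X}\le C\sum_{k=0}^j\exp\Big(-c_2(j-k)+C_2\sum_{i=k}^j\Delta_i\Big)\bar e_k.$$

Set $\delta=c_2/(2C_2)$. Call $j$ *regular* if $\sum_{i=k}^j\Delta_i\le\delta(j-k+1)$ for all $k\le j$. For regular $j\ge0$,
$$\|\theta_{t_j}-\bar\theta_{t_j}\|_{p,X}\le C\sum_{k=0}^je^{-c_2(j-k)/2}\,\bar e_k\le C'.\tag{12}$$
On $\{\tau=0\}$ the index $n$ is regular. By the first inequality in (12), this event contributes at most $C\sup_s\|\Gamma_s\|_{2p}$.

We may assume $\tau<\infty$ almost surely. Suppose $\tau\ge1$. The last $\tau$ discrepancies sum to more than $\delta\tau$, while the last $\tau+m$ sum to at most $\delta(\tau+m)$ for every $m\ge1$. Hence $n-\tau$ is regular, and the last $\tau$ discrepancies sum to at most $\delta(\tau+1)$.

Let $s=\max(t_{n-\tau},0)$. This time is determined by the stream, and $t-s\le\tau T$. By (12), or trivially if $s=0$, we have $\|\theta_s-\bar\theta_s\|_{p,X}\le C$. After time $s$, block $k$ increases the distance by at most $|e_k|$. So (10) gives
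$$\|\theta_t-\bar\theta_t\|_{p,X}\le C\tau.$$
Under Assumption 2.2, use instead (8) and Lemma 4.4 from time $s$. They bound the same norm by $C\tau^\nu$. Integrating over the stream completes the proof. □

We next relate $\tau$ to a strong law. In each of the three situations below, empirical means of Lipschitz functions of $X_t$ converge in $L^1$ to their expectations. Since $H$ is Lipschitz in $\theta$, a finite net in $B(R)$ shows that $E\Delta(X_0^{(k)})\to0$. Fix $k_0$ such that
$$F_s:=\Delta(X_s^{(k_0)})\quad\text{satisfies}\quad EF_s\le\delta/64.$$

Let $\mathbb X$ be compact. Comparing the mean over a half-block with the mean of sliding averages of length $k_0$ gives
$$\Delta_k\le\frac2T\sum_{t_{k-1}<s\le t_k}F_s+\frac{Ck_0}T.$$
For small $\lambda$ the last term is at most $\delta/2$. Therefore
$$\tau\le N/T\le C\lambda N,\qquad N:=\sup\Big\{m\ge1:\sum_{j=0}^{m-1}F_{t-j}>\delta m/4\Big\}.\tag{13}$$

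*Proof of Theorem 2.5, (a)⇒(b)⇒(c).* Property (a) passes to $X^{(k)}$, so we may take $k=1$. It gives $N\in L^p$. Hence $\|\tau\|_p=O(\lambda)$ by (13).

To bound $\Gamma_s$, cut its sum into runs of length $l$. For each index $i$, let $i'$ be the first index of its run. Freezing $\bar\theta$ on each run gives
$$\Gamma_s\le\sup_{|z|\le M_s}\Big\|\frac1l\sum_{i=1}^lG(z,X_i)\Big\|_p+C\lambda l(1+M_s)+2L\lambda\sum_{i=s}^{s+T-1}|\bar\theta_i-\bar\theta_{i'}|.$$
The first term is at most $C(1+M_s)$. As $l\to\infty$ it tends to zero, uniformly over bounded values of $M_s$. The other two terms are $O(\sqrt{\lambda l})$ in $L^{2p}$ when $\lambda l\le1$.

Using (8), let $\lambda\to0$ and then $l\to\infty$. This gives $\sup_s\|\Gamma_s\|_{2p}\to0$, and (b) follows from Proposition 4.5. Finally, (b) and (8) imply (c). □

*Proof of Theorem 2.6 (i).* The path $\bar\theta$ is independent of the stream. Given $\bar\theta$, the variables $G(\bar\theta_i,X_{i+1})$ are centred, and they are Lipschitz functions of $X_{i+1}$ with constant $L(1+M_s)$. Lemma 3.1, (4) and $T\le1/\lambda$ give
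$$\Gamma_s\le C(1+M_s)\sqrt\lambda\,\Sigma(1/\lambda).\tag{14}$$
Lemma 3.2 with $\epsilon=\delta/4$, together with (13), gives $\|\tau^\nu\|_p\le C\lambda^\nu\le C\sqrt\lambda$. Now apply Proposition 4.5 and (8). □

*Proof of Theorem 2.7.* Take $g(n)=n^{-1}+\sup_{j\ge n}\gamma_q(j)$. Then $g(n)\le n^{-1}+2\gamma_q(n)$, so $\Sigma$ is bounded. The bound (14) remains valid.

Choose $T$ divisible by $2k_0$. Then $\Delta_k$ is at most twice the mean of $F_s$ over the $T/k_0$ disjoint windows that make up the block. Let $A_m$ be the event that the mean of $F_s$ over the disjoint windows of the last $m$ blocks exceeds $\delta/4$. Then $\tau^p\le\sum m^p1_{A_m}$, where the sum runs over powers of two.

By Lemma 3.1, (4) and Markov's inequality, $P(A_m)\le C(mT)^{-q/2}$. Since $q>2p$, we get $E\tau^p\le CT^{-q/2}$ and hence $\|\tau\|_p\le C\lambda$. Apply Proposition 4.5. □

*Proof of Corollary 2.8.* Let $dZ_u=-h(Z_u)\,du+\sqrt2\,dB_u$, with $Z_0\sim\pi$ independent of everything else and $\sqrt\lambda\,\xi_i=B_{\lambda i}-B_{\lambda(i-1)}$. By Lemma 4.3 for (2), the solutions of (2) started from $\theta_0$ and from $Z_0$ are within $Ce^{-c\lambda t}$ of each other in $L^p$.

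Compare the second solution with $Z_{\lambda t}$ by the decomposition (9), now using the maps of (2) and restarting from $Z$. By nonexpansiveness, each block error is at most the integral of $|h(Z_u)-h(Z_{\lambda\lfloor u/\lambda\rfloor})|$ over the block. This is $O(\sqrt\lambda)$ in $L^{2p}$.

For small $\beta$, the weights $e^{\beta\max(|y|,|y'|)}$ of Lemma 4.3 are bounded in $L^2$, by Lemma 4.1 and the exponential tails of $\pi$. The Cauchy–Schwarz inequality and a geometric sum give $\|\bar\theta_t-Z_{\lambda t}\|_p\le C\sqrt\lambda+Ce^{-c\lambda t}$. □

## 5 Examples

The following examples prove the remaining statements. In all of them $d=1$ and $\theta_0=0$.

**Example 5.1** (Theorem 2.5, (c)⇒(a)). Let $f$ be Lipschitz on $\mathbb X^k$, with $|f|\le B$ and $Ef(X_0^{(k)})=0$. Write $f_t=f(X_t^{(k)})$. For $\epsilon>0$ take
$$H(\theta,x)=\min(\theta,\epsilon)-f(x).$$
This is a model. Let $\lambda\le1$ be the step size provided by (c).

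Since $\min(\theta,\epsilon)\le\theta$, induction shows that $\theta_s+B$ is bounded below by a centred Gaussian variable that depends only on $\xi_1,\dots,\xi_s$. Since $\min(\theta,\epsilon)\le\epsilon$, for $0\le m\le t$ we have
$$\theta_t\ge\theta_{t-m}+\lambda\sum_{j<m}(f_{t-j}-\epsilon)+\sqrt{2\lambda}\sum_{j<m}\xi_{t-j}.$$
Given the stream, choose $m$ to maximize the middle sum. With conditional probability at least $1/4$, both $\theta_{t-m}\ge-B$ and the last sum is nonnegative. By stationarity,
$$E|\theta_t|^p\ge\frac14E\Big(\lambda\max_{m\le t}\sum_{j<m}(f_{-j}-\epsilon)-B\Big)_+^p.$$
By monotone convergence, $Z=\sup_m\sum_{j<m}(f_{-j}-\epsilon)$ belongs to $L^p$. If $\frac1n\sum_{j<n}f_{-j}>2\epsilon$, then $n\le Z/\epsilon$. The same argument applies to $-f$, and (a) follows. □

**Example 5.2** (Theorem 2.6 (ii)). Let the $\varepsilon_i$ be standard Gaussian, and put
$$a_j^2=\sum_{n>j}\frac{g(n)^2-g(n+1)^2}n,\qquad Z_t=\sum_{j\ge0}a_j\varepsilon_{t-j},\qquad X_t=\tanh(\kappa Z_t),$$
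with $a_j\ge0$. Then $\sum_{j\ge m}a_j^2\le g(m)^2$ for $m\ge1$, so $\gamma_p\le g$ for small $\kappa>0$.

As in [2], take $H(\theta,x)=\theta+x$. Assumption 2.2 holds for every $r$, and
$$\bar\theta_t-\theta_t=\lambda\sum_{j<t}(1-\lambda)^jX_{t-j}.$$
The projection of $X_t$ onto the first Gaussian chaos is a fixed positive multiple of $Z_t$. Let $\lambda\le1/2$, $n=\lfloor1/\lambda\rfloor$ and $t\ge2n$. For $n\le i<2n$, the coefficient of $\varepsilon_{t-i}$ in the projection of $\bar\theta_t-\theta_t$ is at least $c\lambda\sum_{j<n}a_j$. Hence
$$\mathcal E_p(\lambda)\ge c\sqrt\lambda\sum_{j<n}a_j.$$

Now $a_{j-1}\ge(g(j)-g(4j))/(2\sqrt j)$, and by monotonicity $\sum_{j\le n}g(4j)/\sqrt j\le\frac12\Sigma(4n)$. Since $\Sigma(4n)\le\Sigma(n)+3\sqrt n\,g(n)$, we obtain
$$\sum_{j<n}a_j\ge\tfrac14\Sigma(n)-\tfrac34\sqrt n\,g(n).$$
Under (3) the last term tends to zero, while $\Sigma(n)\ge g(1)>0$. □

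**Example 5.3** (Theorem 2.6 (iii)). Let $\mathbb X=[0,1]$ and
$$H(\theta,x)=(1-x)\theta-x\phi(\theta),\qquad\phi(\theta)=r(1+\theta_+)^{r-1}.$$
Let $X$ be a binary stream with $P(X_0=0)\ge1/2$. Assumptions 2.1 and 2.2 hold, and $1/2\le h'\le1$ almost everywhere. Thus $U$ is strongly convex, and $\bar\theta$ is bounded in $L^p$ for each $\lambda\le1$.

Let $J_t$ be the length of the run of ones ending at time $t$. We claim that
$$EJ_0^{\nu p}=\infty\quad\Longrightarrow\quad\|\theta_t\|_p\to\infty.\tag{15}$$
Condition on the stream, and put $m=\min(J_t,t)$ and $s=\lambda m$. If $r=0$, then $\theta_t$ is Gaussian with variance at least $2s$.

Let $r>0$. Then $\theta_{t-m}$ is the sum of a centred Gaussian variable and a nonnegative one. By Kolmogorov's inequality and independence, with probability at least $1/4$ we have $\theta_{t-m}\ge0$ and all partial sums of the noise during the run are at most $2\sqrt s$ in modulus.

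During the run the drift is $\phi\ge0$, so on this event the iterates do not exceed $\theta_t+4\sqrt s$. As $\phi$ is nonincreasing,
$$\theta_t\ge s\,\phi(\theta_t+4\sqrt s)-2\sqrt s.$$
Hence $y=1+|\theta_t|+4\sqrt s$ satisfies $y^{2-r}\ge rs$. Since $\nu>1/2$, this gives $|\theta_t|\ge cs^\nu$ for large $s$.

In both cases, $E|\theta_t|^p\ge cE(\lambda\min(J_0,t))^{\nu p}-C$, which proves (15).

It remains to construct the stream. Let the $\varepsilon_i$ take values in $\{0,1,2,\dots\}$, with
$$P(\varepsilon_0=n)=\kappa\,\frac{g(n)^p-g(n+1)^p}n,\qquad n\ge1.$$
Set $X_t=1$ if $\varepsilon_{t-j}>j$ for some $j\ge0$, and $X_t=0$ otherwise. The quantity $\Pi(m)=\sum_{j\ge m}P(\varepsilon_0>j)$ satisfies $\Pi(0)=\kappa g(1)^p$ and
$$\tfrac\kappa2g(2m)^p\le\Pi(m)\le\kappa g(m)^p,\qquad m\ge1.$$
Restricting the definition of $X_t$ to $j<m$ changes it with probability at most $\Pi(m)$. So for small $\kappa$ we have $P(X_0=0)\ge1/2$ and $\gamma_p(m)\le2\Pi(m)^{1/p}\le g(m)$.

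If $\varepsilon_{-j}>j$ for some $j\ge m$, then $J_0>m$. Therefore
$$P(J_0>m)\ge1-e^{-\Pi(m)}\ge cg(2m)^p.$$
If (3) fails, then $EJ_0^{\nu p}=\infty$, and (15) applies. □

**Example 5.4.** No condition on the two-dimensional marginals of the stream can replace (3). Let $u,v$ be independent and uniform on $[0,1)$. Set $X_t=1$ if $(u+tv)\bmod1<1/2$, and $X_t=0$ otherwise. This is a stationary sequence of pairwise independent fair bits.

If $1/4\le u<1/2$ and $v\le1/(4n)$, then $J_0>n$. So $P(J_0>n)\ge1/(16n)$ and $EJ_0=\infty$. By (15) with $r=0$ and $p=2$, the least squares loss $(1-x)\theta^2/2$ gives $E\theta_t^2\to\infty$ for every $\lambda\le1$. For i.i.d. fair bits the same loss has $\mathcal E_2(\lambda)=O(\sqrt\lambda)$.

## 6 Outlook

The thresholds above are exact for bounded streams only. We do not claim that the condition $q>2p$ in Theorem 2.7 is optimal. We also do not treat losses whose smoothness constant is unbounded in the data. Finally, the constant in Lemma 4.2 comes from a change of measure, and we have not tracked its dependence on the dimension.

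## References

[1] R. Assaraf, B. Jourdain, T. Lelièvre and R. Roux. Computation of sensitivities for the invariant measure of a parameter dependent diffusion. arXiv:1509.01348.

[2] M. Barkhagen, N. H. Chau, É. Moulines, M. Rásonyi, S. Sabanis and Y. Zhang. On recursive estimation schemes with stationary data streams. Manuscript, June 2018.

[3] M. Barkhagen, N. H. Chau, É. Moulines, M. Rásonyi, S. Sabanis and Y. Zhang. On stochastic gradient Langevin dynamics with dependent data streams in the logconcave case. *Bernoulli*, 27:1–33, 2021. arXiv:1812.02709.

[4] H. Berbee. Convergence rates in the strong law for bounded mixing sequences. *Probab. Theory Related Fields*, 74:255–270, 1987.

[5] N. H. Chau, É. Moulines, M. Rásonyi, S. Sabanis and Y. Zhang. On stochastic gradient Langevin dynamics with dependent data streams: the fully non-convex case. arXiv:1905.13142.

[6] L. Gerencsér. On a class of mixing processes. *Stochastics*, 26:165–191, 1989.

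[7] L. Guo, L. Ljung and G.-J. Wang. Necessary and sufficient conditions for stability of LMS. *IEEE Trans. Automat. Control*, 42:761–770, 1997.

[8] L. Györfi, A. Lovas and M. Rásonyi. On the strong stability of ergodic iterations. arXiv:2304.04657.

[9] M. Hairer, J. C. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields*, 149:223–259, 2011.

[10] T. L. Lai. On $r$-quick convergence and a conjecture of Strassen. *Ann. Probab.*, 4:612–627, 1976.

[11] A. Lovas and M. Rásonyi. Markov chains in random environment with applications in queueing theory and machine learning. arXiv:1911.04377.

[12] R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.*, 58:497–520, 1962.

[13] P. Monmarché. Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity. arXiv:2603.00773, 2026.

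[14] D. Paulin and P. A. Whalley. Theoretical guarantees for stochastic gradient Langevin dynamics. arXiv:2610.01651, 2026.

[15] M. Peligrad, S. Utev and W. B. Wu. A maximal $L_p$-inequality for stationary sequences and its applications. *Proc. Amer. Math. Soc.*, 135:541–550, 2007.
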